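\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Kp}{\mathcal K_+^{m-1}}
\newcommand{\tP}{\widetilde\Phi}

\title{Convergence of evolutionary feature weighting via order preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Daniilidis, Dom\'inguez Corella, and Wissgott for a replicator-type feature weighting algorithm. A one-line identity shows that the weights, once divided by their equilibrium values, never reverse their order. The decrease of the relative entropy and the convergence of the iterates each follow in a few lines, without a compactness argument. The same proof gives a geometric rate and covers the largest possible step size.

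\smallskip\noindent
\textbf{Keywords:} feature weighting, replicator dynamics, relative entropy, linear convergence.
\end{abstract}

\section{Introduction, weighting problem, and theoretical results}

To rank alternatives that are described by several features, one has to decide how much each feature counts. Wissgott \cite{W25} proposed to let the data make this decision through an evolutionary game. For one version of the game, Daniilidis, Dom\'inguez Corella, and Wissgott \cite[Theorem~1]{DDW} proved that the weights tend to an explicit equilibrium and that the relative entropy never increases along the way.

\smallbreak\noindent
We give a simpler proof of their theorem. Instead of deducing convergence from the entropy, we follow the quotients of the weights by their equilibrium values. The iteration keeps these quotients in order and pulls the two extreme ones together, which gives convergence. It also moves weight only from larger quotients to smaller ones, which gives the entropy inequality. The only outside fact that we use is
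\begin{equation}\label{eq:log}
\log t\le t-1\quad\text{for all } t>0,\qquad\text{with equality only if } t=1.
\end{equation}
The rest of this section fixes the setting and states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:example} works through one step of the iteration, and Section~\ref{sec:analogies} relates the argument to earlier work.

\subsection{The weighting problem}

The data consist of a matrix $\Phi\in[0,1]^{n\times m}$ with $m\ge2$, whose rows are alternatives and whose columns are normalized features. Let $\tP_j\in[0,1]$ be the mean of column $j$, and let $\tP_{\max}:=\max_j\tP_j$. One looks for a weight vector in the open simplex
\[
\Kp:=\Big\{\gamma\in(0,+\infty)^m \;\Big|\; \sum_{j=1}^m\gamma_j=1\Big\},
\]
and then gives alternative $i$ the score $\sum_j\gamma_j\Phi_{ij}$.

\subsection{Iteration and convergence results}

In the notation of \cite{DDW}, put
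\[
\Delta_j(\gamma):=-\gamma_j\Big(\tP_j+\frac12\Big)+\frac2m\sum_{s=1}^m\gamma_s\tP_s,
\qquad
h_0:=\Big(\frac12+\Big(1-\frac2m\Big)\tP_{\max}\Big)^{-1}.
\]
Fix a step size $h\in(0,h_0]$. One step of the algorithm sends $\gamma$ to the vector $\gamma^+$ with coordinates
\begin{equation}\label{eq:update}
\gamma_j^+:=\frac{\gamma_j\big(1+h\Delta_j(\gamma)\big)}{\sum_{s=1}^m\gamma_s\big(1+h\Delta_s(\gamma)\big)}.
\end{equation}
The equilibrium $\gamma^*\in\Kp$ and the relative entropy $V$ on $\Kp$ are defined by
\[
a_j:=\Big(\tP_j+\frac12\Big)^{-1},\qquad A:=\sum_{j=1}^m a_j,\qquad
\gamma_j^*:=\frac{a_j}{A},\qquad
V(\gamma):=\sum_{j=1}^m\gamma_j^*\log\frac{\gamma_j^*}{\gamma_j}.
\]
To each $\gamma\in\Kp$ we attach its \emph{relative weights} $u_j$ and a number $c=c(\gamma)$:
\[
u_j:=\frac{\gamma_j}{\gamma_j^*}=A\gamma_j\Big(\tP_j+\frac12\Big),
\qquad
c:=A\Big(\frac1h+\frac2m\sum_{s=1}^m\gamma_s\tP_s\Big).
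\]
The relative weights of $\gamma^+$ are denoted by $u_j^+$. In these variables, a step applies the same quadratic map to every coordinate.

\begin{lemma}[Logistic form of the update]\label{lem}
Let $\gamma\in\Kp$. Then
\begin{equation}\label{eq:c}
u_1+\dots+u_m\;\le\; c\;\le\;\frac{2m}{h}+4 .
\end{equation}
Moreover, $\gamma^+$ is a well-defined point of $\Kp$, and
\begin{equation}\label{eq:logistic}
u_j^+=\frac{u_j(c-u_j)}{S}\quad\text{for all } j,\qquad\text{where } S:=\sum_{s=1}^m\gamma_s(c-u_s)>0 .
\end{equation}
\end{lemma}

\noindent
The normalizing constant $S$ cancels when two coordinates are compared. This leads to the identity on which the whole proof rests.

\begin{proposition}[Order preservation]\label{prop}
Let $\gamma\in\Kp$ and $i\ne j$. Then
\begin{equation}\label{eq:key}
\frac{u_j^+}{u_i^+}-1=\Big(\frac{u_j}{u_i}-1\Big)\,\frac{c-u_i-u_j}{c-u_i}.
\end{equation}
In particular, $u_i\le u_j$ implies $u_i^+\le u_j^+$.
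\end{proposition}

\noindent
We can now state the main result. It is \cite[Theorem~1]{DDW} with two additions: the endpoint $h=h_0$ and the estimate~\eqref{eq:rate}.

\begin{theorem}[Entropy decrease and convergence]\label{thm}
Let $h\in(0,h_0]$ and $\gamma^0\in\Kp$, and set $\gamma^{k+1}:=(\gamma^k)^+$ for $k\ge0$. Then all iterates lie in $\Kp$, and:
\begin{itemize}
\item[$(a)$] $V$ vanishes at $\gamma^*$ and is positive on $\Kp\setminus\{\gamma^*\}$;
\item[$(b)$] $V(\gamma^{k+1})\le V(\gamma^k)$ for every $k\ge0$;
\item[$(c)$] the sequence $(\gamma^k)$ converges to $\gamma^*$. More precisely, for all $j$ and $k$,
\begin{equation}\label{eq:rate}
\Big|\frac{\gamma_j^k}{\gamma_j^*}-1\Big|\le q^kR(\gamma^0),
\qquad\text{where}\quad q:=1-\frac{h}{2m+4h},\quad R(\gamma):=\frac{\max_s u_s}{\min_s u_s}-1 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The range of step sizes cannot be enlarged. Suppose that $h>h_0$ and choose $j$ with $\tP_j=\tP_{\max}$. At the $j$th vertex of the simplex we have $1+h\Delta_j=1-h/h_0<0$, whereas $1+h\Delta_i\ge1$ for $i\neq j$. At nearby points of $\Kp$, the numerators in \eqref{eq:update} therefore take both signs, and the update does not produce a probability vector.
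\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem}}

The upper bound in \eqref{eq:c} holds because $A\le 2m$ and $\tP_s\le1$. The lower bound holds because $m\ge2$ and hence
\[
\frac1A\Big(c-\sum_{s=1}^m u_s\Big)
=\frac1h-\sum_{s=1}^m\gamma_s\Big(\frac12+\Big(1-\frac2m\Big)\tP_s\Big)
\ge\frac1h-\frac1{h_0}\ge0 .
\]
By the definitions, $1+h\Delta_j(\gamma)=\frac hA(c-u_j)$, and this is positive by \eqref{eq:c}. Substituting it into \eqref{eq:update} gives $\gamma^+\in\Kp$ and \eqref{eq:logistic}.\hfill$\square$

\subsection{Proof of Proposition \ref{prop}}

We have
\[
u_j(c-u_j)-u_i(c-u_i)=(u_j-u_i)(c-u_i-u_j).
\]
Dividing by $u_i(c-u_i)>0$ and using \eqref{eq:logistic}, we get \eqref{eq:key}. The last factor in \eqref{eq:key} is nonnegative by \eqref{eq:c}, which gives the second claim.\hfill$\square$

\subsection{Proof of Theorem \ref{thm}}

For $(a)$, inequality \eqref{eq:log} gives $V(\gamma)=-\sum_j\gamma_j^*\log u_j\ge\sum_j(\gamma_j^*-\gamma_j)=0$, with equality exactly when all $u_j$ equal $1$.

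\smallbreak\noindent
The iterates stay in $\Kp$ by Lemma~\ref{lem}. Number the features so that the relative weights of $\gamma^0$ are nondecreasing. By Proposition~\ref{prop}, the same then holds for every iterate. Thus, for $\gamma:=\gamma^k$,
\[
u_1\le\dots\le u_m\qquad\text{and}\qquad u_1^+\le\dots\le u_m^+ .
\]

\smallbreak\noindent
For $(b)$, let $p$ be the first index with $\gamma_p^+\le\gamma_p$; there is one, since both vectors have sum $1$. The quotient $\gamma_j^+/\gamma_j=(c-u_j)/S$ is nonincreasing in $j$. So $\gamma_j-\gamma_j^+$ is negative for $j<p$, where $u_j^+\le u_p^+$, and nonnegative for $j\ge p$, where $u_j^+\ge u_p^+$. Using first \eqref{eq:log} and then these signs, term by term, we obtain
\begin{equation}\label{eq:entropy}
V(\gamma^+)-V(\gamma)=\sum_{j=1}^m\gamma_j^*\log\frac{\gamma_j}{\gamma_j^+}
\le\sum_{j=1}^m\frac{\gamma_j-\gamma_j^+}{u_j^+}
\le\sum_{j=1}^m\frac{\gamma_j-\gamma_j^+}{u_p^+}=0 .
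\end{equation}

\smallbreak\noindent
For $(c)$, note that $u_1\le1\le u_m$, because $\sum_j\gamma_j^*u_j=1$. Identity \eqref{eq:key} with $(i,j)=(1,m)$ and the upper bound in \eqref{eq:c} give
\begin{equation}\label{eq:contraction}
R(\gamma^+)=\Big(1-\frac{u_m}{c-u_1}\Big)R(\gamma)\le\Big(1-\frac1c\Big)R(\gamma)\le q\,R(\gamma).
\end{equation}
Hence $|u_j-1|\le u_m-u_1\le R(\gamma^k)\le q^kR(\gamma^0)$ for every $j$. This is \eqref{eq:rate}, and $0<q<1$.\hfill$\square$

\section{An illustrative example}\label{sec:example}

Take $m=3$ and $\tP=(0,\frac12,1)$, so that $\gamma^*=\frac1{11}(6,3,2)$ and $h_0=\frac65$. With $h=1$ and $\gamma=\frac13(1,1,1)$, one finds
\[
u=\tfrac{11}{18}(1,2,3),\qquad c=\tfrac{11}{18}\cdot 8,\qquad
\gamma^+=\tfrac1{18}(7,6,5),\qquad u^+=\tfrac{11}{108}(7,12,15).
\]
The third feature passes the weight $\frac1{18}$ to the first, and the relative weights keep their order. Here $p=2$, and the first inequality in \eqref{eq:entropy} reads $V(\gamma^+)-V(\gamma)\le-\frac6{77}+\frac2{55}=-\frac{16}{385}$. The quantity $R$ drops from $2$ to $\frac87$, by the factor $1-u_3/(c-u_1)=\frac47$ that appears in \eqref{eq:contraction}.

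\section{Analogies with progressive taxation and earlier proofs}\label{sec:analogies}

\subsection{The update as a progressive tax}

Think of $u_j$ as the income per head of a group that forms the share $\gamma_j^*$ of a population. By \eqref{eq:logistic}, one step taxes this income at the rate $u_j/c$ and then rescales all incomes to mean $1$. The rate grows with the income, and Proposition~\ref{prop} says that no group overtakes another. Fellman \cite{Fel} and Jakobsson \cite{Jak} showed that taxes with these two properties reduce inequality in the sense of Lorenz curves. The function $V$ is a standard index of inequality, the mean logarithmic deviation. Once Proposition~\ref{prop} is known, part $(b)$ is thus an instance of their principle, and \eqref{eq:entropy} proves this instance directly.

\subsection{Comparison with the original proof}

The proof in \cite[Sections~2.1--2.3]{DDW} first bounds the increment of a logarithmic barrier by Jensen's inequality. The remainder is written as a double sum, symmetrized, and factored into a weighted sum of squares. The barrier then keeps the iterates away from the boundary. Finally, compactness and continuity reduce convergence to the equality case of Jensen's inequality.

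\smallbreak\noindent
The two proofs share one estimate. Up to the factor $h/A$, our $c-u_i-u_j$ is the coefficient $P_{i,j}$ in that sum of squares, and its nonnegativity is proved in \cite{DDW}. The simplification comes from recognizing that this number governs the gap between two relative weights, as in \eqref{eq:key}. The double sum is then replaced by \eqref{eq:entropy}. The boundary estimate, the subsequences, and the equality case are all replaced by \eqref{eq:contraction}. In particular, the proof of $(c)$ no longer depends on $(a)$ or $(b)$.

\subsection{Related literature}

A second argument for convergence is offered in \cite[Theorem~2]{W26}. It solves for the rest point of the Lotka--Volterra system associated with the continuous-time replicator equation. This recovers the formula for $\gamma^*$, but gives no estimate on the discrete iterates and does not address $(b)$.

\smallbreak\noindent
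The first inequality in \eqref{eq:entropy} is a standard opening step. It is used, for example, in \cite[Theorem~2]{Avr}, which asserts that the relative entropy decreases under a discrete replicator dynamic in a large class of games. That statement cannot replace the proof of $(b)$: the class contains zero-sum rock--paper--scissors, where strict concavity of the logarithm makes the relative entropy increase. Order preservation has been used for other discrete replicator equations by Saburov \cite{Sab}, and Bagdasaryan, Kalampakas, and Saburov \cite{BKS} prove convergence for a related equation on parallel links under a restriction on the step size.

\smallbreak\noindent
The two remaining devices are classical. Deriving a convex inequality from a single change of sign, as in \eqref{eq:entropy}, is the idea of the cut criterion of Karlin and Novikoff \cite{KN}. The quantity $\log(1+R(\gamma))$ is Hilbert's projective distance from $\gamma$ to $\gamma^*$, whose use in convergence proofs goes back to Birkhoff \cite{Bir}. None of the results cited in this section is invoked in Section~\ref{sec:proofs}.

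\end{document}
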